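# Polynomial-Time Computation of Gaussian Block Term Decompositions Beyond Total Rank $n^{3/2}$

Claude

*Autonomous unpublished manuscript*

***Abstract*—We give a polynomial-time algorithm that decomposes a random real $J\times K\times I$ tensor into $R\ge I$ terms of multilinear rank $(L_r,L_r,1)$. The factors are Gaussian, the cores are arbitrary well-conditioned matrices, and the ranks $L_r$ are comparable to their maximum $L$. Let $n=\max\{I,J,K\}$. With high probability the algorithm recovers every term to any precision, provided that $RL/(I\min\{J,K\})$, $R^2L/(IJK)$ and $R/I^2$ are at most $n^{-\varepsilon}$. Up to the factor $n^{\varepsilon}$, the first condition is the parameter count, and it implies the second when $R\le\max\{J,K\}$. For $n\times n\times n$ tensors and $L\le n^{1-2\varepsilon}$, the total rank can reach $n^{3/2-\varepsilon}\sqrt L$, which is almost quadratic for the largest blocks.**

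## I. INTRODUCTION

A *block term decomposition* writes a tensor as a sum of terms of low multilinear rank [2]. In blind signal separation, each of $I$ sensors records a linear combination of $R$ source matrices, and each source has low rank. Finding the terms separates the sources and identifies the mixing vectors. This model is used for exponential polynomials [3] and for DS-CDMA signals [4]. Yang, Kang, Peng, Liu and Cheng [1] studied its uniqueness geometrically for $I\ge R$, and illustrated how separation fails when the tensor is compressed too far. A receiver must also be able to find the terms. It is therefore natural to ask how small the tensor can be if they are to be computed efficiently, especially when there are more sources than sensors.

Let $n$ be the largest side of the tensor, and call $\sum_rL_r$ the *total rank*. Counting parameters allows a total rank of order $n^2$ in the cubical case. The known guarantees stop well short of this. The eigenvalue methods developed or surveyed by Domanov and De Lathauwer [5], and the algorithm of Koiran and Oliveira [6], need total rank $O(n)$. The exceptions are methods based on minors of order $L+1$, which assume $I\ge R$ and take time $n^{O(L)}$ (see [5, Table 1.1] and [7]). For rank-one terms, generic cubical tensors can be decomposed up to rank almost $2n$ [8], and random symmetric ones up to $n^{3/2}$ divided by logarithms [9], [10]. Wein [11] proved that low-degree polynomials fail beyond $n^{3/2}$ in a closely related random model.

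We show that random block terms can be computed far beyond the rank-one threshold. In the cubical case, grouping the rank-one terms into blocks of size $L$ raises the attainable total rank by a factor $\sqrt L$, up to a loss of $n^\varepsilon$. In a wide range of underdetermined formats, the algorithm comes within $n^\varepsilon$ of the parameter count.

Several ideas come from earlier work. Fourth-order traces were used to unmix matrices with $I\ge R$ in free component analysis [12]. The passage from order four to order six follows FOOBI [13] in the robust form of Hopkins, Schramm and Shi [14], and the Gaussian rounding is that of [9]. Alternating least squares for block terms is due to [15], and its analysis with fresh samples follows [16]. The new points are the estimate that gains the factor $\sqrt L$, and a convergence proof for least squares that holds almost up to the parameter count.

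### A. Random block terms

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm and $\|\cdot\|_F$ for the Frobenius norm. Fix $0<\varepsilon\le1/2$. Constants in $O(\cdot)$ depend only on $\varepsilon$.

**Definition I.1.** Let $\varepsilon L\le L_r\le L$ for $1\le r\le R$, and let $\Lambda_r$ be arbitrary fixed $L_r\times L_r$ matrices with singular values in $[\varepsilon,1]$. A *Gaussian block term tensor* is
$$\mathcal T=\sum_{r=1}^R E_r\otimes a_r\in\mathbb R^{J\times K\times I},\qquad E_r=B_r\Lambda_r(C_r^\circ)^T,$$
where all entries of $a_r\in\mathbb R^I$, $B_r\in\mathbb R^{J\times L_r}$ and $C^\circ_r\in\mathbb R^{K\times L_r}$ are independent standard Gaussians. Its $i$-th *slice* is $\sum_ra_{ir}E_r$.

**Definition I.2.** Put $n=\max\{I,J,K\}$. An event holds *with high probability* if, for every $D$, it fails with probability at most $n^{-D}$ for large $n$. We write $X\prec x$ if, for every $\delta>0$, we have $X\le n^\delta x$ with high probability. These statements are uniform in the parameters, so polynomially many of them can be imposed at once.

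**Definition I.3.** An algorithm *recovers the terms* if, given $\mathcal T,R,L$ and an integer $b$, it returns the tensors $E_r\otimes a_r$ in some order, each with error at most $2^{-b}$.

We count real arithmetic operations and treat the singular value decomposition as a polynomial-time primitive. Each semidefinite program below has a polynomially bounded feasible set that contains a ball of inverse polynomial radius, so it is solvable in polynomial time.

### B. Outline of the paper

Section II states the criteria of recovery. Section III proves two estimates for Gaussian matrices. Section IV finds the mixing vectors approximately, and Section V turns them into the full decomposition. Section VI interprets the result for blind signal separation.

## II. CRITERIA OF RECOVERY

**Theorem II.1.** Let $\mathcal T$ be a Gaussian block term tensor with $I\le R$ and
$$RL\le n^{-\varepsilon}\,I\min\{J,K\},\tag{1}$$
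$$R^2L\le n^{-\varepsilon}\,IJK,\tag{2}$$
$$R\le n^{-\varepsilon}\,I^2.\tag{3}$$
Then a randomized algorithm recovers the terms with high probability, in time polynomial in $n$ and $b$. It is not given the cores or the individual ranks $L_r$.

Since $I\le R$, conditions (2) and (3) imply
$$R\le n^{-\varepsilon}JK,\qquad I\ge n^{\varepsilon}.\tag{4}$$

**Theorem II.2.** If the vectors $a_r$ are also given, then Theorem II.1 holds with (4) in place of (2) and (3).

**Example II.1.** Let $I=J=K=n$ and $n\le R\le n^{3/2-\varepsilon}/\sqrt L$. Then $L\le n^{1-2\varepsilon}$, and (1)–(3) hold. For $L=1$ we obtain the exponent $3/2$ of [9], [10]. For $L=n^{1/2}$ and $\varepsilon\le1/4$, the total rank reaches $n^{7/4-\varepsilon}$. For $L=n^{1-2\varepsilon}$ it reaches $n^{2-2\varepsilon}$.

**Example II.2.** For $I=J=K=n$ and $L=1$, Theorem II.2 completes a random decomposition of rank $n^{2-\varepsilon}$ from one known factor matrix. For comparison, the local analysis of alternating rank-one updates in [17] requires rank $o(n^{3/2})$.

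We now fix notation for the proofs. By rotation invariance we may assume that each $\Lambda_r$ is diagonal and positive. Put $C_r=C_r^\circ\Lambda_r$ and $m=\sum L_r$. Let $A,B,C,C^\circ$ be the matrices with block columns $a_r,B_r,C_r,C_r^\circ$, so that $C=C^\circ\Lambda$ with $\Lambda$ diagonal. Let $\iota_r$ be the $r$-th block column of the $m\times m$ identity.

For matrices with block columns $X_r$ and $Y_r$, let $X\odot Y$ have block columns $X_r\otimes Y_r$. Factoring out $X\otimes\mathrm{Id}$ or $\mathrm{Id}\otimes Y$ gives
$$\|X\odot Y\|\le\min\{\|X\|\max_r\|Y_r\|,\ \|Y\|\max_r\|X_r\|\}.\tag{5}$$

Let $t=\lceil60/\varepsilon\rceil$ and $p=3t+5$. In each mode choose $p$ disjoint *batches* of indices, of size $\lfloor I/p\rfloor$, $\lfloor J/p\rfloor$ or $\lfloor K/p\rfloor$. A superscript denotes restriction to a batch. Different batches of a factor matrix are independent.

In Sections III–V the letters $I,J,K$ denote the batch sizes, which changes (1)–(4) only by constants. We rescale $\mathcal T$ so that the entries of $A,B,C^\circ$ have variances $1/I,1/J,1/K$. Put
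$$\kappa=n^{-\varepsilon/2},\qquad\eta=n^{-\varepsilon/3},\qquad\omega=n^{-\varepsilon/4}.$$
From (1), (4) and $I\le R$ we have
$$\frac{RL}{IJ},\ \frac{RL}{IK},\ \frac R{JK},\ \frac LJ,\ \frac LK,\ \frac1I=O(\kappa^2).\tag{6}$$
Standard Gaussian estimates give, within each batch and for $r\ne s$,
$$\big||a_r|-1\big|,\ \ |\langle a_r,a_s\rangle|,\ \ \|B_r^TB_r-\mathrm{Id}\|,\ \ \|(C_r^\circ)^TC_r^\circ-\mathrm{Id}\|\prec\kappa,\tag{7}$$
and $\|A\|^2=O(R/I)$ with high probability. All bounds on random quantities below are meant with high probability.

## III. ESTIMATES FOR GAUSSIAN MATRICES

We use four published facts.

**(F1)** [18] Let $Z$ be a centered Gaussian $d_1\times d_2$ matrix and $v=\max\{\|\mathbb EZZ^T\|,\|\mathbb EZ^TZ\|\}$. Then $\mathbb E\|Z\|\le\sqrt{2v\log(d_1+d_2)}$ and $\mathbb P(\|Z\|\ge s)\le(d_1+d_2)e^{-s^2/2v}$. In particular, if $G$ has $N$ rows and independent Gaussian entries of variance $1/N$, and $X$ is fixed, then for polynomial sizes
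$$\|GX\|\prec\|X\|+\|X\|_F/\sqrt N.\tag{8}$$

**(F2)** [18] Let $X_i$ be independent centered symmetric $d\times d$ matrices with $\|X_i\|\le\rho$, and let $v=\|\sum\mathbb EX_i^2\|$. Then $\mathbb P(\|\sum X_i\|\ge s)\le2d\exp(-s^2/(2v+2\rho s/3))$.

**(F3)** [19] Let $M=\sum g^1_{x_1}\cdots g^q_{x_q}M_{x_1\dots x_q}$, where $g^1,\dots,g^q$ are independent standard Gaussian vectors and all dimensions are at most $d$, with $d\ge2$. A *flattening* is the matrix obtained from the coefficient array by attaching each index $x_1,\dots,x_q$ either to the row index or to the column index. Then $\mathbb E\|M\|$ is at most $C_q(\log d)^{q/2}$ times the largest norm of a flattening. Moreover, $(\mathbb E\|M\|^s)^{1/s}\le C_{q,s}\mathbb E\|M\|$ for every $s\ge1$ [21, Section 3.2].

**(F4)** [22] If a group of leading singular values is separated from the others by a constant gap, then a perturbation of norm $\delta$ changes the projectors onto its singular subspaces by $O(\delta)$.

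The first lemma is a version of the graph matrix bound of [19], [20]. Consider a bounded set $V$ of summation variables, where $v\in V$ takes $N_v\le n^2$ values. Let $V_{\rm row},V_{\rm col},V_1,\dots,V_q$ be subsets that cover $V$, with $q$ bounded. Put
$$M=\sum_xc(x)\,g^1_{x|V_1}\cdots g^q_{x|V_q}\;e_{x|V_{\rm row}}e_{x|V_{\rm col}}^T,$$
where $x$ runs over all assignments, the $g^h$ are independent standard Gaussian arrays, and $|c(x)|\le1$ is deterministic. Two variables are *adjacent* if they lie in a common $V_h$. A *separator* is a set of variables that meets every path from $V_{\rm row}$ to $V_{\rm col}$. Its *weight* is the product of its $N_v$.

**Lemma III.1.** If every separator has weight at least $w$, then $\|M\|^2\prec w^{-1}\prod_{v\in V}N_v$.

*Proof.* In absolute value, each flattening is bounded entrywise by the flattening for $c\equiv1$. After zero rows and columns are deleted, the latter is a Kronecker product over the variables. A variable that occurs on both sides contributes an identity matrix, and any other variable contributes a vector of $N_v$ ones.

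The variables that occur on both sides form a separator. Indeed, on any path take the first variable that occurs on the column side. Either it belongs to $V_{\rm row}$, or the Gaussian that it shares with its predecessor is attached to the row side. Now apply (F3) and Markov's inequality. □

**Remark III.1.** Suppose that a matrix depends linearly on a centered Gram matrix $G^TG-\m[…]$, where the bracket stands for $\mathbb EG^TG$ and $G$ is a centered Gaussian matrix. In moment bounds we may replace it by $X^TY$, with $X,Y$ independent copies of $G$, at the cost of a factor 2. To see this, let $G'$ be an independent copy of $G$ and put $X,Y=(G\pm G')/\sqrt2$. Then $G^TG-G'^TG'=X^TY+Y^TX$, and Jensen's inequality applies. We call this *decoupling*. In applications of Lemma III.1, the coefficient $c(x)$ absorbs the entries of $\Lambda$ and the restrictions $l\le L_r$ on indices inside a block.

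**Lemma III.2.** Let $G,H$ be independent matrices with $n_1,n_2$ rows and independent Gaussian entries of variances $1/n_1,1/n_2$. Let $u_h$ be fixed matrices and $U=[\operatorname{vec}u_h]_h$. Suppose that all sizes are polynomial in $n$, that $\|U\|=O(1)$, and that
$$\frac{1+\|\sum u_h^Tu_h\|}{n_1}+\frac{1+\|\sum u_hu_h^T\|}{n_2}+\frac{\|U\|_F^2}{n_1n_2}=O(\kappa^2).$$
Then the Gram matrix of the matrices $Gu_hH^T$ differs from $U^TU$ by $\prec\kappa$ in spectral norm.

*Proof.* The Gram matrix of the $Gu_h$ is $n_1^{-1}\sum_iZ_i^TZ_i$, where $Z_i=[u_h^Tg_i]_h$ and the $g_i$ are independent standard Gaussian vectors. Its mean is $U^TU$. By (F1),
$$\|Z_i\|^2\prec\|U\|^2+\Big\|\sum u_h^Tu_h\Big\|=O(n_1\kappa^2).$$
Truncate each summand $Z_i^TZ_i/n_1$ at norm $n^\delta\kappa^2$. With high probability this does not change the sum, and it changes the mean by less than any power of $n$. Both $\rho$ and $v$ in (F2) are then $O(n^\delta\kappa^2)$, so the deviation is $\prec\kappa$.

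Next, (8) gives $\|\sum Gu_hu_h^TG^T\|\prec\|\sum u_hu_h^T\|+\|U\|_F^2/n_1=O(n_2\kappa^2)$. Condition on $G$ and repeat the argument with $H$ and the matrices $(Gu_h)^T$. □

**Corollary III.3.** Take one batch in each mode, and let $E=[\operatorname{vec}B_rC_r^T]_r/\sqrt L$. Up to errors $\prec\kappa$, the Gram matrices of $A\odot B$ and $A\odot C^\circ$ equal $\mathrm{Id}$, and that of $E$ equals $\operatorname{diag}(\mu_r)$, where $\mu_r=\|\Lambda_r\|_F^2/L\in[\varepsilon^3,1]$. Under (3), the Gram matrix of $A^c\odot A^d$ is also within $\prec\kappa$ of $\mathrm{Id}$ for distinct batches $c,d$.

*Proof.* Apply Lemma III.2 to the families $e_re_{(r,l)}^T$, $\iota_r\Lambda_r\iota_r^T/\sqrt L$ and $e_re_r^T$. The triple $(\|\sum u_h^Tu_h\|,\|\sum u_hu_h^T\|,\|U\|_F^2)$ is bounded by $(1,L,RL)$, $(1,1,R)$ and $(1,1,R)$, respectively. □

## IV. FINDING THE MIXING VECTORS

In this section we assume (1)–(3). We use slice batches $1,\dots,4$, row batches $1,2$ and column batches $1,2$.

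### A. A trace around a square

Let $X^c_i$ be the $i$-th slice in batch $c$. For $c=1,2,3,4$, restrict it to the row and column batches $(1,1),(2,1),(2,2),(1,2)$, respectively. Define an $I^2\times I^2$ matrix by
$$Q_{(i_1,i_3),(i_2,i_4)}=\frac1L\operatorname{tr}\big(X^1_{i_1}(X^2_{i_2})^TX^3_{i_3}(X^4_{i_4})^T\big).$$
Put $W^{cd}=A^c\odot A^d$ and $\lambda_r=\operatorname{tr}(\Lambda_r^4)/L\in[\varepsilon^5,1]$.

**Theorem IV.1.** $\|Q-W^{13}\operatorname{diag}(\lambda_r)(W^{24})^T\|\prec\kappa$.

*Proof.* Let $D_i^c$ be the $m\times m$ diagonal matrix that equals $a^c_{ir}$ on block $r$. The trace equals
$$\operatorname{tr}\big(D^1_{i_1}\,(C^1)^TC^1\,D^2_{i_2}\,(B^2)^TB^2\,D^3_{i_3}\,(C^2)^TC^2\,D^4_{i_4}\,(B^1)^TB^1\big).$$
Regard the $D^c$ as the corners of a square and the four independent Gram matrices as its sides. The sides have sizes $K,J,K,J$.

Write each Gram matrix as its mean, which is $\Lambda^2$ or $\mathrm{Id}$, plus a centered part. The product of the four means gives the main term. Consider one of the other fifteen terms, with $q\ge1$ centered sides, and decouple these sides.

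A mean side identifies the indices $(r,l)$ at its two corners. Hence the variables are $i_1,\dots,i_4$, together with $q$ pairs $(r,l)$ and one index $j$ for each centered side. Let $\nu$ be the product of the sizes of the centered sides. The product of all ranges is $I^4(RL)^q\nu$, and the squared normalizing factor is $L^{-2}I^{-4}\nu^{-2}$. By Lemma III.1, the squared norm of the term is
$$\prec\frac{(RL)^q}{L^2\,\nu\,w}.\tag{9}$$

Adjacent corners carry one row index and one column index of $Q$. So each side gives a path that a separator must meet. It is $i_c,r,i_{c+1}$ for a mean side and $i_c,r,j,r',i_{c+1}$ for a centered side. Recall that $I\le R\le\min\{I^2,JK\}$.

*Case $q=1$.* A separator contains the single variable $r$, or both $i_1,i_3$, or both $i_2,i_4$. So $w\ge R$, and (9) is at most $1/(L\nu)$.

*Case $q=2$, opposite sides.* The two mean sides give disjoint paths, so $w\ge I^2$. Then (9) is at most $R^2/(I\min\{J,K\})^2$.

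*Case $q=2$, adjacent sides.* Here $\nu=JK$, and a mean side gives $w\ge I$. Then (9) is at most $R^2/(IJK)$.

*Case $q=3$.* By symmetry, let the mean side have size $K$. Its path is disjoint from that of the opposite side, so $w\ge I\min\{I,K\}$. Then (9) is at most
$$\frac{R^2L}{IJK}\cdot\frac R{J\min\{I,K\}}.$$

*Case $q=4$.* Call a corner cut if its variable $i_c$ or its variable $r$ lies in the separator. Two cut corners give weight at least $I^2$. With exactly one cut corner, the separator contains the indices of the two sides that avoid it, and has weight at least $IJK$. With none, it has weight at least $(JK)^2$. So $w\ge I^2$, and (9) is at most $(R^2L/IJK)^2$.

By (2) and (6), every bound is $O(\kappa^2)$. □

The last case explains the gain. The $L_r$ rank-one terms of a block add coherently in the main term, while the noise in this case depends only on the total rank.

By Corollary III.3 and (F4), the projector $P^{13}$ onto the leading $R$ left singular vectors of $Q$ satisfies $\|P^{13}-W^{13}(W^{13})^T\|\prec\kappa$. Permuting the slice batches, we compute $P^{12}$ and $P^{23}$ in the same way.

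### B. Extracting the vectors

Put $W=W^{12}$ and $Z=W\odot A^3$, with columns $w_r$ and $z_r$. The Gram matrix of $Z$ is the entrywise product of those of $W$ and $A^3$. Entrywise multiplication by the Gram matrix of $A^3$ increases spectral norms by a factor of at most $\max|a_r^3|^2$. Hence $\|Z^TZ-\mathrm{Id}\|\prec\kappa$.

**Lemma IV.2.** The matrix $\Pi=(P^{12}\otimes\mathrm{Id})(\mathrm{Id}\otimes P^{23})$ satisfies $\|\Pi-ZZ^T\|\prec\kappa$.

*Proof.* Up to an error $\prec\kappa$, we have $\Pi=(W^{12}\otimes\mathrm{Id})M(\mathrm{Id}\otimes W^{23})^T$, where
$$M_{(r,k),(i,s)}=a^1_{ir}\,\langle a^2_r,a^2_s\rangle\,a^3_{ks}.$$
Replacing the inner product by $\delta_{rs}$ gives exactly $ZZ^T$.

After decoupling, the remainder of $M$ has Gaussians indexed by $(i,r),(j,r),(j,s),(k,s)$. A separator meets the paths $r,i$ and $k,s$ and $r,j,s$. If it contains $r$ or $s$, its weight is at least $RI$. Otherwise its weight is at least $I^3\ge RI$. So the squared norm of the remainder is $\prec I^{-4}R^2I^3/(RI)=R/I^2=O(\kappa^2)$. □

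**Theorem IV.3.** In randomized polynomial time one can compute vectors $\tilde a_1,\dots,\tilde a_R$ such that, after reordering, $\tilde a_r=\pm a_r^3+O(\eta)$ for every $r$.

*Proof.* In this proof write $a_r$ for $a_r^3$. For an $I^3\times I^3$ matrix $\Pi'$, put $N_i=(\mathrm{Id}\otimes e_i^T)\Pi'$, where $e_i^T$ acts on the third factor. Find $\Pi'$ satisfying the semidefinite constraints
$$\|\Pi'-\Pi\|\le\eta,\qquad\|[N_1\ \cdots\ N_I]\|\le2.$$
The matrix $ZZ^T$ satisfies both with room to spare. Indeed, for this choice $\sum N_iN_i^T=WSW^T$, where $S$ is the entrywise product of the Gram matrices of $Z$ and $A^3$, and $\|WSW^T\|=1+o(1)$.

For $h\in\mathbb R^I$ let $N(h)=\sum h_iN_i$. Since $\|\Pi'-ZZ^T\|\le2\eta$, we have for all $h$
$$\|N(h)-W\operatorname{diag}(\langle a_r,h\rangle)Z^T\|\le2\eta|h|.\tag{10}$$
Choose unit vectors $x,y$ with $x^TN(h)y=\|N(h)\|$. Put $v=(x^TN_iy)_i$ and $\Gamma(h)=v/|v|$. Note that $|v|\le\|\Pi'\|=1+o(1)$.

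A *trial* draws a standard Gaussian $h$ and computes $u=\Gamma(h)$. If $\|N(u)\|\ge0.9$, it returns $\Gamma(u)$.

*Every returned vector is accurate.* By (10), some $r$ has $|\langle a_r,u\rangle|\ge0.89$. By (7), $|\langle a_s,u\rangle|\le0.5$ for $s\ne r$. Both $W$ and $Z$ are within $\eta$ of isometries. So (10) and (F4) show that the leading singular vectors of $N(u)$ are $\pm w_r+O(\eta)$ and $\pm z_r+O(\eta)$. The corresponding vector $v$ is
$$\pm(w_r^T\otimes\mathrm{Id})ZZ^Tz_r+O(\eta)=\pm a_r+O(\eta).$$

*Every index is found.* Fix $r$ and write $h=\tau\bar a+h'$, where $\bar a=a_r/|a_r|$ and $h'\perp\bar a$. Both $\sum N_iN_i^T$ and $\sum N_i^TN_i=\Pi'^T\Pi'$ have norm at most 4. By (F1) and Jensen's inequality, $\mathbb E\|N(h')\|\le c_0\sqrt{\log n}$ for an absolute constant $c_0$.

The variables $\tau$ and $h'$ are independent. So, for an absolute constant $c_1$, with probability at least $n^{-c_1}$ we have
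$$\|N(h')\|\le2c_0\sqrt{\log n},\qquad\tau\ge200c_0\sqrt{\log n}.$$
On this event,
$$\langle v,\bar a\rangle=\frac{\|N(h)\|-x^TN(h')y}{\tau}\ge\|N(\bar a)\|-\frac{2\|N(h')\|}\tau\ge0.97.$$
Thus $\langle u,a_r\rangle\ge0.95$, and the trial returns an approximation of $\pm a_r$.

Run $n^{c_1+1}$ trials. Discard any output whose inner product with an earlier output exceeds $1/2$ in absolute value. By (7), exactly one vector remains for each $r$. □

## V. FROM THE MIXING VECTORS TO THE TERMS

In this section we assume only (1), (4) and $I\le R$. We start from vectors $\tilde a_r=\pm a_r^3+O(\eta)$ that depend only on the batches used in Section IV and on internal random choices. For Theorem II.2, take $\tilde a_r=a_r^3$.

Our estimates of the *whole* factor matrices will have the form
$$\hat A=A\Theta,\qquad\hat B=B\Psi,\qquad\hat C=C\Phi.$$
Here $\Theta$ is $R\times R$, and $\Psi,\Phi$ are $m\times m$. These three matrices depend only on batches already used. They are therefore independent of every unused batch.

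**Definition V.1.** One of these matrices is *close* if its norm is $O(1)$ and each block column differs from that of the identity by $O(\omega)$ in spectral norm. The blocks of $\Theta$ have size one. The *errors* are
$$f(\Theta)=\sqrt L\,\|\Theta-\mathrm{Id}\|_F,\qquad f(\Psi)=\|\Psi-\mathrm{Id}\|_F,\qquad f(\Phi)=\|\Phi-\mathrm{Id}\|_F.$$
We write $f_{\rm off}$ for the same quantities with the diagonal blocks omitted.

**Definition V.2.** A *gauge* is a substitution
$$(\hat a_r,\hat B_r,\hat C_r)\mapsto(\tau_r\hat a_r,\ \hat B_rG_r,\ \tau_r^{-1}\hat C_rG_r^{-T}),$$
where $\tau_r^{\pm1}$ and $G_r^{\pm1}$ have norm $O(1)$. It does not change the terms.

### A. Initialization

**Lemma V.1.** Using the third batches, one can compute the ranks $L_r$ and estimates $\hat A,\hat B$ for which $\Theta,\Psi$ are close after a gauge.

*Proof.* Restrict all factors to their third batches. Let $S_r$ be the combination of the slices with coefficients $\tilde a_r$. Then
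$$\pm S_r-B_rC_r^T=BD(C^\circ)^T,$$
where $D$ is diagonal and independent of these batches of $B$ and $C^\circ$. By (7), $\|D\|=O(\eta)$. Also $\|D\|_F^2=O(L\|A\|^2)=O(RL/I)$. Two applications of (8) give
$$\|BD(C^\circ)^T\|\prec\|D\|+\|D\|_F/\sqrt{\min\{J,K\}}=O(\eta).$$

Hence $S_r$ has exactly $L_r$ singular values above $\varepsilon/2$. Let $\tilde E_r$ be the corresponding truncation and $V_r$ the matrix of its right singular vectors. The matrix $\pm\tilde E_r-B_rC_r^T$ has rank at most $2L$. Together with (F4), this gives
$$\|\pm\tilde E_r-B_rC_r^T\|_F\prec\eta\sqrt L,\qquad\|V_r-C_r^\circ O_r\|\prec\eta$$
for some orthogonal matrices $O_r$.

By semidefinite programming, find matrices $Y,Y'$ of norm at most 2 whose block columns satisfy
$$|Y_r-\operatorname{vec}\tilde E_r/\sqrt L|\le\omega,\qquad\|Y_r'-\tilde a_r\otimes V_r\|\le\omega.$$
By Corollary III.3, the choices $\pm\operatorname{vec}B_rC_r^T/\sqrt L$ and $\pm a_r\otimes C_r^\circ O_r$ are feasible with room to spare.

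Now unfold $\mathcal T$ with all slices as rows, keeping the third batches of the other two modes, and multiply by $Y$. This gives $\hat A=A\Theta$ for the whole matrix $A$, with $\Theta=E^TY$. The analogous unfolding along the row mode, multiplied by $Y'$, gives $\hat B=B\Psi$ with $\Psi=\Lambda(A^3\odot C^{\circ3})^TY'$.

By Corollary III.3, both matrices have norm $O(1)$, and
$$\Theta_r=\pm\mu_re_r+O(\omega),\qquad\Psi_r=\pm\iota_r\Lambda_rO_r+O(\omega).$$
A gauge removes the factors $\pm\mu_r$ and $\pm\Lambda_rO_r$. □

### B. Alternating least squares

An *update* fixes two estimated factors and takes an unused batch in each of their modes. It then computes the whole third factor by least squares from the corresponding subtensor.

**Theorem V.2.** Suppose that two of $\Theta,\Psi,\Phi$ are close, and let $f_0$ be the sum of their errors. Then the update produces a third matrix $\Xi$ with
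$$\|\Xi-\mathrm{Id}\|=O(\omega),\qquad f(\Xi)=O(f_0),\qquad f_{\rm off}(\Xi)=O(\omega f_0).$$

*Proof.* Condition on the used batches. With the factors restricted to the new batches, define $\mathsf G$ and $U$ as follows.

| Updated factor | $\mathsf G$ | $U$ |
|---|---|---|
| $C$ | $A\otimes B$ | $\Theta\odot\Psi$ |
| $B$ | $A\otimes C$ | $\Theta\odot\Phi$ |
| $A$ | $B\otimes C$ | $[\operatorname{vec}\Psi_r\Phi_r^T]_r/\sqrt L$ |

Here vec lists entries row by row. Let $U_0$ be the value of $U$ when both inputs are identity matrices. Put $\Delta=U_0-U$ and $S=\mathsf G^T\mathsf G$. The least squares solution is $\Xi^T=(\mathsf GU)^+\mathsf GU_0$. When $U^TSU$ is invertible, this reads
$$\Xi^T-\mathrm{Id}=(U^TSU)^{-1}U^TS\Delta.\tag{11}$$

*Size of $\Delta$.* For the update of $C$, write $\Delta=(\mathrm{Id}-\Theta)\odot\mathrm{Id}+\Theta\odot(\mathrm{Id}-\Psi)$. Then $\|\Delta\|=O(\omega)$ by (5), and $\|\Delta\|_F=O(f_0)$. The update of $B$ is the same.

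For the update of $A$, the $r$-th column of $\sqrt L\Delta$ is the vectorization of $(\iota_r-\Psi_r)\iota_r^T+\Psi_r(\iota_r-\Phi_r)^T$. We use
$$\Big\|\sum x_rX_rY_r^T\Big\|_F^2\le\|X\|^2\sum x_r^2\|Y_r\|_F^2$$
and its transpose to obtain $\|\Delta\|=O(\omega)$. Summing over the columns gives $\|\Delta\|_F=O(f_0/\sqrt L)$.

*Concentration.* The matrix $\Omega=\mathbb ES$ equals $\mathrm{Id}$ or $\mathrm{Id}\otimes\Lambda^2$. Regard the columns of $U$ as matrices $u_h$. For $U=\Theta\odot\Psi$ we have
$$\sum u_h^Tu_h=\sum_r|\Theta_r|^2\Psi_r\Psi_r^T,\qquad\sum u_hu_h^T=\sum_r\|\Psi_r\|_F^2\,\Theta_r\Theta_r^T.$$
These have norms $O(1)$ and $O(L)$, and $\|U\|_F^2=O(RL)$. For the update of $A$, both sums have norm $O(1)$, and $\|U\|_F^2=O(R)$.

These bounds persist if we adjoin the columns of $U_0$, or one unit vector, or multiply by $\Omega^{1/2}$. By (6), Lemma III.2 applies. It shows that $U^T(S-\Omega)U$ and $U^T(S-\Omega)\Delta$ have norm $\prec\kappa$. Adjoining each normalized nonzero column of $\Delta$ in turn also gives
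$$\|U^T(S-\Omega)\Delta\|_F\prec\kappa\|\Delta\|_F.$$

*Conclusion.* The matrix $D=U_0^T\Omega U_0$ is diagonal with entries in $[\varepsilon^3,1]$, and $\|U^TSU-D\|=O(\omega)$. Moreover,
$$U^TS\Delta=U_0^T\Omega\Delta-\Delta^T\Omega\Delta+U^T(S-\Omega)\Delta.$$
So (11) gives $\|\Xi-\mathrm{Id}\|=O(\omega)$ and
$$\|\Xi^T-\mathrm{Id}-D^{-1}U_0^T\Omega\Delta\|_F=O(\omega\|\Delta\|_F).$$
This proves the first two assertions.

For $r\ne s$, the $(r,s)$ block of $-U_0^T\Omega\Delta$ in the three cases is
$$\Theta_{rs}\Psi_{rs},\qquad\Theta_{rs}\Lambda_r^2\Phi_{rs},\qquad\operatorname{tr}(\Psi_{rs}\Phi_{rs}^T\Lambda_r^2)/L.$$
Each is a product of two errors. We have $|\Theta_{rs}|=O(\omega)$ in the first two cases and $\|\Phi_{rs}\|_F=O(\omega\sqrt L)$ in the third. So these blocks have total Frobenius norm $O(\omega f_0)$ in the first two cases and $O(\omega f_0/\sqrt L)$ in the third. This proves the last assertion. □

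A *sweep* updates $\hat C$, then $\hat A$, then $\hat B$. Updates commute with gauges, so in the analysis we may apply a gauge between sweeps.

By Theorem V.2, a sweep that starts with error $f_0$ ends with close matrices $\Theta,\Psi$ whose off-diagonal errors are $O(\omega f_0)$. Their diagonal blocks are $\mathrm{Id}+O(\omega)$, so a gauge makes them equal to the identity. The full error is then $O(\omega f_0)$.

The initial error is $O(\sqrt{RL})=O(n)$. Perform $t$ sweeps and one last update of $\hat C$, for which the $p$ batches suffice. The three errors are then $O(n\omega^t)=O(n^{-14})$. The whole factor matrices have norm $O(n)$. Therefore the computed triple $x_0=(\hat A,\hat B,\hat C)$ satisfies
$$|x_0-x_*|\le n^{-10},\tag{12}$$
where $x_*$ is obtained from $(A,B,C)$ by a gauge.

### C. Arbitrary precision

Let $F(A,B,C)=\sum_rB_rC_r^T\otimes a_r$. For a triple $x=(A,B,C)$ of whole factor matrices, define a complement to the gauge directions by
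$$\mathcal N(x)=\{(\alpha,\beta,\gamma):\ \langle a_r,\alpha_r\rangle=0,\ B_r^T\beta_r=0\ \text{ for all }r\}.$$

**Lemma V.3.** There is $c=c(\varepsilon)>0$ such that $|dF(x_*)\xi|\ge c|\xi|$ for all $\xi\in\mathcal N(x_*)$.

*Proof.* Gauges and bounded rescalings preserve the assertion up to constants. So we may take $x_*=(A,B,C)$ and normalize each whole factor as if it were one batch.

The image of $(\alpha/\sqrt L,\beta,\gamma)$ is the sum of the three tensors
$$L^{-1/2}\sum B_rC_r^T\otimes\alpha_r,\qquad\sum\beta_rC_r^T\otimes a_r,\qquad\sum B_r\gamma_r^T\otimes a_r.$$
By Corollary III.3, their norms are at least constant multiples of $\|\alpha\|_F,\|\beta\|_F,\|\gamma\|_F$. It suffices to show that their three pairwise inner products are bilinear forms of norm $\prec\kappa$ on $\mathcal N(x_*)$.

*The pair $\beta,\gamma$.* The form is
$$\sum\langle a_r,a_s\rangle\,\beta_{jrl}\,C_{krl}\,B_{jsl'}\,\gamma_{ksl'}.$$
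The mean $\delta_{rs}$ of the inner product contributes zero, because $B_r^T\beta_r=0$. Decouple the centered part, with summation variable $i$. The row variables are $j,r,l$ and the column variables are $k,s,l'$. Lemma III.1 bounds the squared norm by $\prec R^2L^2/(Iw)$.

A separator contains $j$ or both $s,l'$, and it contains $k$ or both $r,l$. It also meets the path $r,i,s$. Hence
$$w\ge\min\{IJK,\ JRL,\ KRL,\ R^2L^2\},$$
and the bound is $O(\kappa^2)$ by (6).

*The pair $\alpha,\gamma$.* The form is
$$L^{-1/2}\sum\alpha_{ir}\,a_{is}\,(B^TB)_{rl,sl'}\,C_{krl}\,\gamma_{ksl'}.$$
The mean of $B^TB$ contributes zero, because $\langle a_r,\alpha_r\rangle=0$. Decouple the centered part, with summation variable $j$. The row variables are $i,r$ and the column variables are $k,s,l'$. The squared norm is $\prec R^2L/(Jw)$.

A separator meets the paths $i,s$ and $r,k$ and $r,j,s$ and $r,j,l'$. If it contains $r$, its weight is at least $RI$. Otherwise it contains $k$, and either $j$ or both $s,l'$. Hence $w\ge\min\{RI,IJK,KRL\}$. The resulting bounds are
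$$\frac{RL}{IJ},\qquad\frac{RL}{IJ}\cdot\frac R{JK},\qquad\frac R{JK},$$
and all are $O(\kappa^2)$.

The pair $\alpha,\beta$ is treated in the same way, with $B$ and $C$ exchanged. □

*Proof of Theorems II.1 and II.2.* Theorem IV.3, or the given vectors $a_r$, supplies the input for Lemma V.1. The sweeps then give $x_0$ satisfying (12).

The map $F$ is trilinear with norm at most one, and $|x_*|=O(n)$. So, within distance one of $x_*$, the derivative $dF$ has norm $O(n^2)$ and Lipschitz constant $O(n)$. By (7), the projectors onto $\mathcal N(x_0)$ and $\mathcal N(x_*)$ differ by $O(n^{-10})$. By Lemma V.3, the restriction $\mathcal D$ of $dF(x_0)$ to $\mathcal N(x_0)$ has least singular value at least $c/2$.

There is a triple $x_\sharp\in x_0+\mathcal N(x_0)$ with the same terms as $x_*$. To obtain it, write $a_r^*,B_r^*$ for the blocks of $x_*$, and apply the gauge
$$\tau_r=\frac{|\hat a_r|^2}{\langle\hat a_r,a_r^*\rangle},\qquad G_r=(\hat B_r^TB_r^*)^{-1}\hat B_r^T\hat B_r.$$
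This gauge is within $O(n^{-10})$ of the identity, so $|x_\sharp-x_0|=O(n^{-9})$.

Starting at $x_0$, iterate
$$x\longmapsto x+\mathcal D^+(\mathcal T-F(x))$$
on the affine space $x_0+\mathcal N(x_0)$. This map fixes $x_\sharp$. Within distance $n^{-5}$ of $x_\sharp$, its derivative $\mathcal D^+(\mathcal D-dF(x))$ has norm $O(n^{-4})$. So each step at least halves the distance to $x_\sharp$.

After $O(b+\log n)$ steps, every term has error at most $2^{-b}$ in the original scale. Every stage of the algorithm takes polynomial time. □

## VI. CONSEQUENCES FOR BLIND SIGNAL SEPARATION

Suppose that $I$ sensors observe the matrices $\sum_ra_{ir}E_r$. Here $I,J,K$ again denote the original sizes. The $r$-th term varies in a set of dimension $L_r(J+K-L_r)+I-1$, which is at least $\varepsilon L\max\{J,K\}$. If these dimensions add up to more than $IJK$, then almost every decomposition belongs to a continuous family with the same sum. So every method of separation, whatever its running time, needs
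$$RL\le\varepsilon^{-1}I\min\{J,K\}.\tag{13}$$

**Corollary VI.1.** In the model of Definition I.1, suppose that $I\le R\le\max\{J,K\}$ and $R\le n^{-\varepsilon}I^2$. If $RL\le n^{-\varepsilon}I\min\{J,K\}$, then with high probability the sources can be separated in polynomial time. This is within a factor $O(n^\varepsilon)$ of the necessary condition (13).

*Proof.* Multiplying (1) by $R\le\max\{J,K\}$ gives (2). □

**Example VI.1.** Take $J=K=R=n$, $I=n^{0.6}$ and $L=n^{0.59}$. Then $n^{0.6}$ sensors separate $n$ sources of total rank $n^{1.59}$. The parameter count allows $O(n^{1.6})$, while the eigenvalue methods of [5] require total rank $O(n)$.

**Remark VI.1.** We do not prove that (2) or (3) is necessary for efficient recovery. For cubical tensors with $L=1$, condition (2) agrees with the low-degree threshold of [11]. The exponent $c_1$ in Theorem IV.3 is large, so the algorithm as stated is not a practical one. The theorems concern exact data and Gaussian factors. In particular, they do not cover the Hankel sources used in the experiment of [1].
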